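# WaveCache: One period makes the KV cache sublinear

Claude

*Autonomous unpublished manuscript*

## Abstract

WavePrune (Du et al., 2026) switches off each channel of Rotary Position Embedding (RoPE) once the relative position exceeds that channel's wavelength. Expired key coordinates can then be deleted. However, every value is still read, so this saves at most half of the KV cache. We ask whether the values can go too, and we determine the exact memory exponent of the pruned head. Consider a geometric frequency schedule with a fixed ratio and with base equal to the context length $n$, and let queries and keys vary by a bounded amount in each channel. Then approximate decoding needs $n^{\gamma/(1+\gamma)+o(1)}$ bits, where $\gamma$ is an explicit constant. The exponent is below one for every such bound, while unpruned RoPE can need $\Omega(n)$ bits. Our algorithm, *WaveCache*, attains this exponent in memory and in time per token by evicting and reweighting tokens. Keeping $P$ periods raises the worst-case cost to $\min\{n,P^2(n/P)^{\gamma/(1+\gamma)}\}\,n^{o(1)}$, which is also tight. The main tool bounds the trace of a causal attention matrix by a Gaussian capacity.

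## 1 Introduction

RoPE (Su et al., 2024) splits queries and keys into $m$ planar channels and turns channel $c$ at frequency $f_c$. Du et al. (2026) found that a channel can often be dropped after its first turn, at distance $w_c=2\pi/f_c$, with no loss in quality. They call the method WavePrune and leave its use for saving memory to future work.

The saving they suggest is to delete expired key coordinates. An old token keeps a positive attention weight even when most of its key is gone, so its value stays in the cache. Memory and decoding time therefore remain linear in the context length. *Does the pruned head really need to remember every token?*

There are reasons to expect either answer. Old keys have few channels left, so a query should have trouble singling one out. On the other hand, each cutoff is a sharp edge that passes over the tokens one at a time, and later queries could use it to read tokens that cannot be told apart now. We show that the edge does not affect the exponent, and that **one period makes the whole cache sublinear, values included**.

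**Our Contributions.**

- We characterize the memory of WavePrune by one number $H$. Roughly, it is the largest distance $\Delta$ at which the surviving channels can still address $\Delta$ keys (Theorem 1). The upper bound holds for worst-case, adaptively chosen streams of real vectors.
- We prove a trace inequality for causal attention, which controls the moving edge without any loss in the exponent (Theorem 2).
- We compute the exact exponent for every number of retained periods (Theorem 3). With one period, the mean query and mean key do not affect it. With $P$ periods, each of them supplies a factor $P$ of additional addresses.

## 2 Preliminaries

**Pruned attention.** We identify $\mathbb R^{2m}$ with $\mathbb C^m$, keep the real inner product, and absorb the factor $1/\sqrt{d_h}$ into the vectors. Let $R_\Delta$ multiply channel $c$ by $e^{\mathrm i f_c\Delta}$, and let $\Pi_\Delta$ set to zero the channels whose window satisfies $w_c<\Delta$. For $1\le j\le i\le n$ and values $v_j\in[-1,1]^{2m}$, the logits and outputs are
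$$
L_{i,j}=\langle R_{i-j}q_i,\Pi_{i-j}k_j\rangle,\qquad
y_i=\frac{\sum_{j\le i}e^{L_{i,j}}v_j}{\sum_{j\le i}e^{L_{i,j}}}.
$$
We take $n\ge2$ and use natural logarithms.

**Assumption 1 (At Most $P$ Periods).** *For some $P\ge1$, every channel has $f_c=0$ or $0<f_cw_c\le2\pi P$. Distinct finite windows differ by a factor of at least $1+1/m$.*

The standard schedule is $f_c=r^{-c}$ for $0\le c<m$, with base $\theta=r^m\ge e$. On this schedule WavePrune satisfies the assumption with $P=1$, and its grouped version FlashWavePrune does so with $P=r^7$.

**Assumption 2 (Mean Plus Variation).** *Queries lie in $\bar q+\mathcal K$ and keys in $\bar k+\mathcal K$. The set $\mathcal K$ is compact, convex, and invariant under rotation of each channel separately.*

Examples are Euclidean balls and products of discs. Unequal query and key radii reduce to this case by rescaling. Shrinking any channel keeps a vector in $\mathcal K$, so $\mathcal K_\Delta:=\Pi_\Delta\mathcal K\subseteq\mathcal K$.

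Let $\rho=\max_{z\in\mathcal K}\|z\|$, and let $B\ge2$ bound $\|q\|\|k\|$ over admissible queries and keys. Since $\mathcal K=-\mathcal K$, we have $\rho\le\max\|q\|$ and $\rho\le\max\|k\|$. Thus $B\ge\rho^2$, and large means can make it much larger. The notation $\tilde O$ hides a fixed polynomial in $m$, $B$, $\log n$ and the inverse accuracy $1/\varepsilon$.

**Memory.** A decoder knows the schedule, the windows, $\mathcal K$, $\bar q$ and $\bar k$. It receives $(q_i,k_i,v_i)$ in order and returns $\hat y_i$ at once. Let $\mathsf M$ be the least number of bits that a randomized decoder must retain between tokens so that, for every stream and every $i$, $\|\hat y_i-y_i\|_\infty\le1/4$ with probability at least $2/3$.

**Gaussian capacity.** Put $G(z,z')=e^{-\|z-z'\|^2/2}$. The energy of a probability measure is $E(\nu)=\iint G\,d\nu\,d\nu$. The capacity of a compact set $C$ is
$$
\operatorname{Cap}(C)=1\big/\min_{\nu\text{ on }C}E(\nu).
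$$
Jensen's inequality gives $1\le\operatorname{Cap}(\mathcal K)\le e^{\rho^2}$.

## 3 WaveCache

### 3.1 The Size of the Cache

The capacity of $\mathcal K_\Delta$ decreases with $\Delta$. Define the *horizon*
$$
H=\max_{1\le\Delta\le n}\ \min\{\Delta,\ P^2\operatorname{Cap}(\mathcal K_\Delta)\}.
$$

**Theorem 1 (The Horizon Determines the Memory).** *Suppose Assumptions 1 and 2 hold.*

*(a) For $0<\varepsilon\le1/4$, WaveCache retains $\tilde O(e^{3\rho}H)$ bits. With probability at least $1-n^{-2}$, all its outputs have error at most $\varepsilon$, even if tokens depend on earlier outputs. If $P=O(1)$ and $\mathcal K$ is a ball or a product of discs, it uses $\tilde O(e^{3\rho}H)$ amortized arithmetic operations per token.*

*(b) If $\bar q=\bar k=0$, then*
$$
\mathsf M\ge\frac1{13}\left\lfloor\frac{H}{24P^2(1+\rho^2)}\right\rfloor .
$$

Suppose that $P=O(1)$, that $m$ and $B$ are $n^{o(1)}$, and that $\rho^2=o(\log^2n)$. Then the two bounds agree up to $n^{o(1)}$. This includes logits of order $\log n$, the scale needed to select one token among $n$. We prove (a) in Appendix B and (b) in Appendix C.

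### 3.2 Analysis: A Moving Edge Reveals Few Tokens

A token must be kept with high probability if some future query can give it a large share of attention. We therefore bound the sum over tokens of the largest share that each can receive.

A token at a cutoff is scored through the same channels as its neighbors on one side only. If each token uses its best query and competes with those neighbors, the shares form the diagonal of a *causal* attention matrix. The next theorem bounds their sum.

**Theorem 2 (Trace of Causal Attention).** *Let $q_1,k_1,\dots,q_N,k_N$ lie in a compact convex set $C$ of vectors of norm at most $\rho$. Let $\omega_1,\dots,\omega_N>0$ and $\Lambda=\log(\sum_x\omega_x/\min_x\omega_x)$. For $y\le x$ put*
$$
A_{xy}=\frac{\omega_ye^{\langle q_x,k_y\rangle}}{Z_x},\qquad Z_x=\sum_{y\le x}\omega_ye^{\langle q_x,k_y\rangle}.
$$
*Then*
$$
\sum_xA_{xx}\le11\,(3\rho^2+\Lambda+1)\,e^{3\rho}\operatorname{Cap}(C).
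$$

The proof, in Appendix A, splits the logit into a symmetric and an antisymmetric part. The symmetric part is controlled by a Gaussian kernel on the midpoints $(q_x+k_x)/2$. Without a mask, pairing $(x,y)$ with $(y,x)$ would remove the antisymmetric part. With the mask, we bound its effect by Hilbert's inequality.

**Where one period is used.** A channel that survives at distance $\Delta$ has frequency at most $2\pi/\Delta$. Its rotation is therefore almost constant over a small fraction of that distance. On such a stretch, the mean key adds the same amount to every logit, and the mean query only changes the weights $\omega_y$. The means thus enter Theorem 2 only through $\Lambda$.

### 3.3 The Algorithm

A *summary* is a set of tokens, each stored with its position and a weight. WaveCache collects new tokens in a buffer with weight one, and a full buffer becomes a summary of level zero. Two summaries of equal level are merged and thinned into one of the next level.

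Thinning keeps each token with probability proportional to an upper bound on its future share, capped at one. The weight of a kept token is divided by that probability. To decode, we run ordinary WavePrune on the stored tokens and add each log-weight to its logit.

## 4 Memory Exponents

Fix $r\in(1,2]$ and $\beta>0$, use the standard schedule, and let $m\to\infty$ with $n=\lfloor\theta\rfloor$. Define
$$
\kappa(\beta)=\log\operatorname{Cap}\{z\in\mathbb C:|z|^2\le\beta\},\qquad \gamma=\frac{\kappa(\beta)}{\log r}.
$$
We have $0<\kappa(\beta)\le\beta$. For $\beta\le2$ we show that $\kappa(\beta)=\beta-\log I_0(\beta)$, where $I_0$ is the modified Bessel function. The results of this section are proved in Appendix D.

**Theorem 3 (The Price of Periods).** *Let $\mathcal K=\{z:|z_c|^2\le\beta\text{ for all }c\}$. Fix $\eta\in[0,1]$, and put $P=\lceil n^\eta\rceil$, $w_c=2\pi P/f_c$, and*
$$
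\chi=\min\Big\{1,\ 2\eta+(1-\eta)\frac{\gamma}{1+\gamma}\Big\}.
$$
*Then $\mathsf M\le n^{\chi+o(1)}$ for all means of norm $n^{o(1)}$, and $\mathsf M\ge n^{\chi-o(1)}$ for some means of polylogarithmic norm. For WavePrune, $\eta=0$ and $\chi=\gamma/(1+\gamma)$, and zero means attain the bound.*

Unpruned RoPE needs $n^{\min\{1,\gamma\}-o(1)}$ bits even with zero means. For example, take Qwen3's ratio $r=10^{6/64}$ and $\beta=1/4$, so that $\gamma\approx1.09$. The memory exponent is then $1$ for RoPE and about $0.52$ for WavePrune.

The factor $P^2$ has two sources. The rotating mean key lets a query select *where* a token was written. The rotating mean query lets a key select *when* it will be read. Our lower bound uses both at once.

**Corollary 1 (Euclidean Norm Bounds).** *Let $\mathcal K$ be the ball of radius $\sqrt{\beta m}$. In the worst case over means of norm $n^{o(1)}$, WavePrune has $\mathsf M=n^{\chi+o(1)}$, where $\chi\in(0,1)$ is the unique solution of*
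$$
\chi\log r=\min_{0\le t<1}\big[\beta(1-t)-(1-\chi)\log(1-t^2)\big].
$$

The gap is largest when all queries are equal and all keys are equal, the setting of the ghost sub-diagonal theorem of Du et al.

**Corollary 2 (Positional Heads).** *Let $\mathcal K=\{0\}$ and $B=O(\log^2n)$. Under WavePrune every such head has $\mathsf M=\operatorname{polylog}n$. Under RoPE some such head has $\mathsf M=\Omega(n)$.*

## 5 Related Work

**Channel-wise windows.** WavePrune (Du et al., 2026) and ATFlash (Hayashi et al., 2026) tie each channel's window to its wavelength and prune the query–key product. We are not aware of an earlier sublinear memory bound, or a matching lower bound, for this mechanism. The RoPE head in Corollary 2 is the positional construction of Barbero et al. (2025).

**Space complexity of attention.** Haris and Onak (2025) prove lower bounds by reduction from the index problem, as we do. They also give a sublinear algorithm for a single window outside which values remain visible, which is the closest precursor of our setting. Kochetkova et al. (2025) compress caches by discrepancy and repeated merging.

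For ordinary attention, a dependence of order $e^B$ is sufficient and, in the worst case, necessary. See Liberty et al. (2026) and the account in Chen et al. (2026), who go on to study bounded key–query similarity. The worst-case bound gives no saving once $B\ge\log n$, and it treats a key as fixed after it is written. Theorem 1 handles keys that lose coordinates with age. It replaces $e^B$ by the horizon and depends only polynomially on the means.

**Tools.** Sampling by largest share is sensitivity sampling (Langberg and Schulman, 2010), and the merging scheme is due to Bentley and Saxe (1980). Braverman et al. (2020) use one-sided sensitivities for sliding windows, and Braverman et al. (2021) show that such merging tolerates adaptive inputs. Cells that grow with age appear in work on decayed sums (Cohen and Strauss, 2003).

The midpoint substitution comes from monotone operator theory (Minty, 1962). Our capacity is the maximum diversity of Leinster and Meckes (2016) for the Gaussian kernel. The link between triangular masks and the Hilbert matrix goes back to Kwapień and Pełczyński (1970).

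## 6 Conclusion and Future Work

Restricting each channel to one period lowers the memory exponent of softmax attention, and eviction with reweighting attains the best possible exponent. Three limitations remain.

- **Practical sizes.** Our results are asymptotic, the hidden factors are large, and we report no experiments. For a general base, the one-period setting of Theorem 3 has $H=\Theta(\min\{n,\theta^{\gamma/(1+\gamma)}\})$. A base far above the context length can therefore remove the saving.
- **The cost of the edge.** We do not know whether the factor $e^{3\rho}$ can be replaced by a polynomial.
- **Depth.** The guarantee concerns each head on the inputs it receives. We do not bound how errors grow across layers.

## A Proof of Theorem 2

Write $\sigma_{xy}=\frac12(\langle q_x,k_y\rangle-\langle q_y,k_x\rangle)$.

### Step 1: The Antisymmetric Part

**Lemma 1 (Ordered Pairs).** *For all $\alpha_1,\dots,\alpha_N\ge0$,*
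$$
\sum_{y\le x}\alpha_x\alpha_ye^{\sigma_{xy}}\ge\tfrac14e^{-3\rho}\Big(\sum_x\alpha_x\Big)^2 .
$$

**Proof.** Normalize $\sum_x\alpha_x=1$ and cut $[0,1]$ into consecutive intervals of lengths $\alpha_x$. Let $q(t)$ and $k(t)$ equal $q_x$ and $k_x$ on interval $x$, and zero outside $[0,1]$. Define $\sigma(t,s)$ accordingly. The left side is at least $\iint_\Omega e^{\sigma}$, where $\Omega=\{0<s<t<1\}$.

Let $\delta=e^{-\rho-2}$ and $\psi(u)=u/(u^2+\delta^2)$. The Fourier transform of $\psi$ has modulus $\pi e^{-\delta|\xi|}$, so convolution with $\psi$ has norm at most $\pi$ on $L^2$. As $\psi$ is odd,
$$
\Big|\iint_\Omega\psi(t-s)\sigma(t,s)\Big|=\tfrac12\big|\langle q,\psi*k\rangle_{L^2}\big|\le\tfrac\pi2\rho^2 .
$$
The total mass of $\psi$ on $\Omega$ is
$$
J=\int_0^1(1-u)\psi(u)\,du\ge\log(1/\delta)-1=\rho+1 .
$$
Since $0\le\psi\le1/(2\delta)$ on $[0,1]$, Jensen's inequality gives
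$$
\iint_\Omega e^\sigma\ge2\delta\iint_\Omega\psi e^\sigma\ge2\delta J e^{-\pi\rho^2/(2J)}\ge2e^{-2-\rho-\pi\rho/2}\ge\tfrac14e^{-3\rho}.\qquad\square
$$

### Step 2: The Symmetric Part

Put
$$
s_x=A_{xx},\qquad g_x=\log Z_x-\tfrac12\langle q_x,k_x\rangle,\qquad z_x=\tfrac12(q_x+k_x)\in C.
$$
For $y\le x$ we have $A_{xy}=s_y(Z_y/Z_x)e^{\langle q_x-q_y,k_y\rangle}$. Expanding the inner products shows that
$$
A_{xy}=s_y\exp\big(g_y-g_x+\sigma_{xy}-\tfrac12\langle q_x-q_y,k_x-k_y\rangle\big).
$$
The inequality $\langle a,b\rangle\le\|(a+b)/2\|^2$ then gives
$$
A_{xy}\ge s_y\,e^{g_y-g_x}\,e^{\sigma_{xy}}\,G(z_x,z_y).
$$

The numbers $g_x$ lie in an interval of length $3\rho^2+\Lambda$. Split the indices into at most $3\rho^2+\Lambda+1$ classes, on each of which $g$ varies by at most one. Fix a class $X$ and let $S=\sum_{x\in X}s_x$. The rows of $A$ sum to one, so
$$
S\ge\sum_{\substack{x,y\in X\\y\le x}}s_xA_{xy}\ge e^{-1}\sum_{\substack{x,y\in X\\y\le x}}s_xs_ye^{\sigma_{xy}}G(z_x,z_y).
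$$

In real dimension $d$ we have $G(z,z')=\int\phi_z(u)\phi_{z'}(u)\,du$, where $\phi_z(u)=(2/\pi)^{d/4}e^{-\|u-z\|^2}$. Apply Lemma 1 on $X$ with $\alpha_x=s_x\phi_{z_x}(u)$ and integrate over $u$:
$$
S\ge\frac{e^{-3\rho}}{4e}\sum_{x,y\in X}s_xs_yG(z_x,z_y)\ge\frac{e^{-3\rho}}{4e}\cdot\frac{S^2}{\operatorname{Cap}(C)} .
$$
The last step uses the probability measure with mass $s_x/S$ at $z_x$. Hence $S\le11e^{3\rho}\operatorname{Cap}(C)$. Summing over the classes proves the theorem. $\square$

## B Proof of Theorem 1(a)

Consider a summary $T\subseteq\{1,\dots,t\}$ at time $t$, with weights $\omega_j\ge1$. A *probe* is a pair $(i,q)$ with $t\le i\le n$ and $q\in\bar q+\mathcal K$. It gives token $j$ the logit $L_j=\langle R_{i-j}q,\Pi_{i-j}k_j\rangle$ and the *share* $\omega_je^{L_j}/\sum_{y\in T}\omega_ye^{L_y}$.

### Step 1: Bounding Future Shares

**Lemma 2 (Total Share).** *Suppose $\sum_j\omega_j\le2ne^{2B}$. There are numbers $u_j$ that bound the share of token $j$ under every probe and satisfy*
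$$
\sum_ju_j=O\big((B+m)^2(B+\log n)\log n\big)\cdot e^{3\rho}H .
$$

**Proof.** Let $\lambda=1/(13P(B+m))$. For each power of two $D\le n$, make two partitions.

- Cut the positions $(t-2D,t]$ into $\lceil2/\lambda\rceil$ *cells* of length at most $\lambda D$.
- Cut the lags $[D,2D)$ into at most $\lceil1/\lambda\rceil+m$ intervals of length at most $\lambda D$, with $\Pi_\Delta$ constant on each. From each interval choose an integer *reference lag* in $(H,n]$, if there is one.

A *scenario* consists of $D$, a cell, a reference lag $\Delta_*$, and a side, earlier or later. There are $O(\lambda^{-2}\log n)$ scenarios. Fix one. For the stored tokens $y$ in its cell, put
$$
k'_y=\Pi_{\Delta_*}(k_y-\bar k),\qquad \omega'_y=\omega_y\exp\langle R_{\Delta_*}\bar q,k'_y\rangle .
$$
For each such token $j$, let
$$
s_j=\max_{q'\in\mathcal K_{\Delta_*}}\frac{\omega'_je^{\langle q',k'_j\rangle}}{\sum_y\omega'_ye^{\langle q',k'_y\rangle}},\tag{1}
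$$
where $y$ runs over $j$ and the stored tokens of the cell on the chosen side of $j$.

Apply Theorem 2 to the maximizing queries, in time order or its reverse. Here $\Lambda\le4B+\log(2n)$. Since $\Delta_*>H$, the definition of $H$ forces $\operatorname{Cap}(\mathcal K_{\Delta_*})\le H/P^2$. Thus
$$
\sum_js_j=O(B+\log n)\,e^{3\rho}H/P^2 .
$$
Define $u_j=\mathbf 1[t-j\le H]+e^2\sum s_j$, where the sum is over the scenarios whose cell contains $j$. These numbers have the stated total.

It remains to bound the share under a probe $(i,q)$. Let $\Delta=i-j\ge t-j$. If $\Delta\le H$, then $u_j\ge1$. Otherwise choose $D$ with $D\le\Delta<2D$, the cell containing $j$, and the reference lag $\Delta_*$ of the interval containing $\Delta$.

The lags of the tokens in this cell lie in $[\Delta-\lambda D,\Delta+\lambda D]$. The endpoints have ratio less than $1+1/m$, so this range contains at most one distinct window. Hence on at least one side of $j$, all tokens $y$ of the cell have $\Pi_{i-y}=\Pi_\Delta=\Pi_{\Delta_*}$. Choose that side.

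Every surviving channel has $f_c\le2\pi P/D$, and $|i-y-\Delta_*|\le2\lambda D$. Replacing $R_{i-y}$ by $R_{\Delta_*}$ therefore changes each of these logits by at most $4\pi P\lambda B\le1$. The resulting logit is
$$
\langle R_{\Delta_*}q,\Pi_{\Delta_*}\bar k\rangle+\langle R_{\Delta_*}\bar q,k'_y\rangle+\langle q',k'_y\rangle,
\qquad q'=\Pi_{\Delta_*}R_{\Delta_*}(q-\bar q)\in\mathcal K_{\Delta_*}.
$$
Its first term does not depend on $y$. Dropping all other tokens from the denominator shows that the share of $j$ is at most $e^2s_j\le u_j$. $\square$

We may use overestimates of the $u_j$ by a factor of at most $e$. Let $U\ge1$ be the resulting bound on their sum.

### Step 2: Thinning and Merging

Let $h=\lceil\log_2n\rceil$ and, for a large absolute constant $C_0$, put
$$
\delta=\frac{\varepsilon}{40h},\qquad \tau=C_0\delta^{-2}\big(m\log(B/\delta)+\log n\big),\qquad N_0=\lceil2\tau U\rceil .
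$$
The buffer holds $N_0$ tokens. Thinning keeps token $j$ independently with probability $p_j=\min\{1,\tau u_j\}$ and gives it weight $\omega_j/p_j$.

**One thinning.** Fix a probe. Consider $F=\sum_j\omega_je^{L_j}a_j$, where either $a_j=1$ for all $j$, or $a_j$ is $2$ plus a fixed coordinate of $v_j$. In both cases $1\le a_j\le3$. The thinned sum has mean $F$, and each of its random terms lies in $[0,3F/\tau]$. By the Chernoff bound, its relative error exceeds $\delta/4$ with probability at most $2e^{-\Omega(\delta^2\tau)}$.

The query set has a net of size at most $(9B/\delta)^{2m}$ such that moving to the net changes every logit by at most $\delta/4$. Take a union bound over this net, the times $i$, and the $2m+1$ choices of $a$. Apply the Chernoff bound also to the number of survivors. Except with probability $n^{-3}$, at most $N_0$ tokens survive and every sum $F$, under every probe, is preserved within a factor $e^{\pm\delta}$.

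**The whole stream.** There are at most $n/N_0$ thinnings. Each uses fresh randomness on a summary that is already fixed, and its guarantee covers all future probes. So all of them succeed with probability at least $1-n^{-2}$, also on adaptive streams. The algorithm stops if a thinned summary is too large.

Each token passes through at most $h$ thinnings, so all sums stay within a factor $e^{\pm h\delta}$ of their true values. Since $|L_j|\le B$, the total weight stays below $2ne^{2B}$. This verifies the hypothesis of Lemma 2 inductively. Each coordinate of $y_i$, increased by $2$, is a ratio of two such sums, so its error is at most $3(e^{2h\delta}-1)<\varepsilon/4$. At most $O(hN_0)$ tokens are stored.

**Bits.** After each thinning, round the log-weights up to multiples of $\delta$. This replaces $\delta$ by $2\delta$ above and keeps the error below $\varepsilon/2$. On arrival, round the coordinates of $(k_j-\bar k)/\rho$ and $v_j$ toward zero to $O(\log(Bm/\varepsilon))$ bits; if $\rho=0$, no key is stored. Rounded keys remain admissible, and the outputs move by less than $\varepsilon/2$. Each stored token thus takes $\tilde O(1)$ bits.

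**Time.** The logarithm of the ratio in (1) is concave and $2\rho$-Lipschitz in $q'$, on a set of diameter at most $2\rho$. Projected gradient ascent finds its maximum within an additive one in $O(1+\rho^4)$ steps. For a ball or a product of discs, a step costs $O(mN_0)$ operations. When $P=O(1)$, a thinning therefore costs $\tilde O(N_0^2)$, which is $\tilde O(N_0)$ per token. Computing an output also costs $\tilde O(N_0)$. $\square$

## C Proof of Theorem 1(b)

We use the standard index argument. Suppose the values in a prefix store $N$ arbitrary signs in one coordinate. Suppose also that each sign has a continuation, independent of the stored signs, whose exact output has that sign and magnitude above $1/4$. For uniform independent signs, Fano's inequality shows that the decoder's state carries at least $1-h_2(1/3)>1/13$ bits about each sign, where $h_2$ is the binary entropy. Hence $\mathsf M\ge N/13$.

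**Lemma 3 (Addressable Keys).** *Let $C$ be a compact set of vectors of norm at most $\rho$, and let $1\le N\le\operatorname{Cap}(C)/(24(1+\rho^2))$. There are $z_1,\dots,z_N\in C$ with*
$$
\sum_{y\ne x}e^{\langle z_x,z_y\rangle}\le\tfrac13e^{\|z_x\|^2}\quad\text{for all }x.
$$

**Proof.** Split an energy-minimizing measure into at most $1+\rho^2$ shells according to $\lfloor\|z\|^2\rfloor$. Let the shells have masses $p_a$ and, after normalization, energies $E_a$. Then
$$
\sum_ap_a^2E_a\le1/\operatorname{Cap}(C),\qquad \sum_ap_a^2\ge1/(1+\rho^2).
$$
So some shell has $E_a\le1/(24N)$.

Within that shell, $e^{\langle z,z'\rangle-\|z\|^2}\le2G(z,z')$. Draw $2N$ independent points from it. For each $x$, the sum $\sum_{y\ne x}e^{\langle z_x,z_y\rangle-\|z_x\|^2}$ has mean at most $1/6$, so it is at most $1/3$ with probability at least $1/2$. Some draw has $N$ such points, and we discard the rest. $\square$

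Fix $\Delta\le n$ and put
$$
N=\left\lfloor\frac{\min\{\Delta,\operatorname{Cap}(\mathcal K_\Delta)\}}{24(1+\rho^2)}\right\rfloor .
$$
We may assume $N\ge1$. Take $z_1,\dots,z_N\in\mathcal K_\Delta$ from Lemma 3, and let token $j\le N$ have key $R_{-j}z_j$ and a sign as its value.

To read sign $x$, append a token with query $R_{-(N+1)}z_x$, key zero and value zero. All lags are at most $\Delta$, so the logits are $\langle z_x,z_j\rangle$, and the last token has logit zero. The output has the right sign and magnitude at least $(1-\frac13)/(1+\frac13+1)=\frac27>\frac14$. Thus
$$
\mathsf M\ge\frac1{13}\left\lfloor\frac{\min\{\Delta,\operatorname{Cap}(\mathcal K_\Delta)\}}{24(1+\rho^2)}\right\rfloor .\tag{2}
$$
Maximizing over $\Delta$ proves (b). The argument does not use Assumption 1, so (2) also holds for unpruned RoPE, with $\mathcal K_\Delta=\mathcal K$. $\square$

## D Proofs for Section 4

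### D.1 Computing Capacities

A probability measure $\nu$ minimizes the energy on $C$ if and only if
$$
\int G(z,z')\,d\nu(z')\ge E(\nu)\quad\text{for all }z\in C.\tag{3}
$$
Necessity follows by moving a small mass to $z$. For sufficiency, positive definiteness of $G$ gives $E(\mu)\ge2\iint G\,d\mu\,d\nu-E(\nu)\ge E(\nu)$.

The kernel $G$ factors over channels, so a product of measures satisfying (3) satisfies it too. Hence capacity is multiplicative, and a product of $a$ discs of radius $\sqrt\beta$ has capacity $e^{a\kappa(\beta)}$. In particular $\operatorname{Cap}(\mathcal K)=\theta^\gamma$ in Theorem 3, and (2) gives the stated bound for RoPE.

For the uniform measure on the circle of radius $\sqrt\beta$, the left side of (3) at radius $s$ is $e^{-(\beta+s^2)/2}I_0(s\sqrt\beta)$. Since $I_0'(x)/I_0(x)\le x/2$, this is nonincreasing in $s$ when $\beta\le2$. Then (3) holds on the disc, and $\kappa(\beta)=\beta-\log I_0(\beta)$.

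### D.2 Proof of Theorem 3

**Upper bound.** At most $\log_r(Pn/\Delta)+O(1)$ channels survive at lag $\Delta\le n$. Therefore
$$
H\le\max_{\Delta\le n}\min\{\Delta,\ O(P^2(Pn/\Delta)^\gamma)\}=O(n^\chi).
$$
As $\rho^2=\beta m=O(\log n)$, Theorem 1(a) gives $\mathsf M\le n^{\chi+o(1)}$. For $P=1$ the channel count is exact up to $O(1)$. Then $H=\Theta(n^{\gamma/(1+\gamma)})$, and Theorem 1(b) settles the case $\eta=0$.

**Lower bound: two clocks.** We have $\chi=1$ at $\eta=1/(2+\gamma)$, and the construction below is unaffected by longer windows. So assume $0<\eta\le1/(2+\gamma)$. In this range
$$
\chi-2\eta=\gamma(1-\chi+\eta)>0 .
$$

Put $g=\lceil\log\log n\rceil$, $Q=r^g$ and $\ell=\lfloor n^\chi/(2PQ)\rfloor$. We use positions up to $2P\ell\le n$, and only the channels with $f_c\ell\le1$. Their windows are at least $2\pi P\ell$, so none of them is pruned.

Among these channels, let $\mathcal A$ and $\mathcal B$ consist of the indices congruent to $0$ and to $1$ modulo $g$. Fix an integer $u$ with $1\le|u|<P$. Along either set, $f_c\ell|u|$ starts above $1/Q$, falls by a factor $Q$ at each step, and ends below one. Since $1-\cos x\ge x^2/3$ on $[0,1]$, each set satisfies
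$$
\sum_c\big(1-\cos(f_c\ell u)\big)\ge\frac1{3Q^2}.\tag{4}
$$

The remaining $(1-o(1))\log_r(n/\ell)$ channels have capacity $n^{\chi-2\eta-o(1)}$. Put $\Gamma=3Q^2(\rho^2+\log(100n))$, which is polylogarithmic in $n$. Lemma 3 gives vectors $z_1,\dots,z_N$ on these channels with
$$
N=n^{\chi-2\eta-o(1)},\qquad PN\le\frac{\ell}{100m\Gamma}.
$$
Choose the means $\bar k=(\Gamma/\sqrt\beta)\mathbf 1_{\mathcal A}$ and $\bar q=(\Gamma/\sqrt\beta)\mathbf 1_{\mathcal B}$.

**Writing and reading.** We store one sign for each triple $(a,b,x)$ with $0\le a,b<P$ and $1\le x\le N$. For a fixed $a$, these tokens occupy the positions $j=a\ell+o$ with $1\le o\le PN$. The triple is read at time $i_b=(P+b)\ell$, after all signs have been written. After rotation to their own positions, the key and the reading query are as follows.

| | $c\in\mathcal A$ | $c\in\mathcal B$ | remaining channels |
|---|---|---|---|
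| key | $(\Gamma/\sqrt\beta)\,e^{\mathrm if_cj}$ | $\sqrt\beta\,e^{\mathrm if_ci_b}$ | $z_x$ |
| query | $\sqrt\beta\,e^{\mathrm if_ca\ell}$ | $(\Gamma/\sqrt\beta)\,e^{\mathrm if_ci_b}$ | $z_x$ |

Both are admissible. Every other token has key $\bar k$ and value zero.

The query for $(a,b,x)$ gives the token $(a',b',x')$ at offset $o'$ the logit
$$
\Gamma\sum_{c\in\mathcal A}\cos\big(f_c((a-a')\ell-o')\big)+\Gamma\sum_{c\in\mathcal B}\cos\big(f_c(b-b')\ell\big)+\langle z_x,z_{x'}\rangle .
$$
Dropping $o'$ changes this by at most $1/100$. Measure softmax weights in units of $\exp(\Gamma(|\mathcal A|+|\mathcal B|)+\|z_x\|^2)$.

- The target has weight between $0.99$ and $1$.
- The other tokens with the same $(a,b)$ have total weight at most $1/3$.
- Every remaining token has weight at most $e^{0.01}/(100n)$. For a token carrying a sign this follows from (4). A token with key $\bar k$ has logit at most $\Gamma|\mathcal A|$.

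The output therefore has the target's sign and magnitude above $0.4$. The index argument gives $\mathsf M\ge P^2N/13=n^{\chi-o(1)}$. $\square$

### D.3 Proof of Corollary 1

Let $C$ be the ball of radius $\rho$ in $\mathbb C^a$. Let $\xi$ be one real coordinate of a uniform unit vector, and put $\Phi(u)=\mathbb E\,e^{-u(1-\xi)}$, a decreasing function. Uniform measures on spheres of radii $s$ and $s'$ have mutual energy $e^{-(s-s')^2/2}\Phi(ss')$. The boundary sphere thus has energy $\Phi(\rho^2)$.

The energy is convex, so some minimizer is a mixture of uniform measures on spheres. One of the shells in Lemma 3 carries mass at least $1/(1+\rho^2)$, and within it $(s-s')^2\le|s^2-s'^2|\le1$. Hence
$$
\frac1{\Phi(\rho^2)}\le\operatorname{Cap}(C)\le\frac{2(1+\rho^2)^2}{\Phi(\rho^2)} .
$$

At lag $\Delta=\lceil n^y\rceil$ with $0\le y<1$ fixed, $a=(1-y)m+O(1)$ channels survive. The density of $\xi$ is proportional to $(1-t^2)^{a-3/2}$, so Laplace's method gives
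$$
\frac1m\log\operatorname{Cap}(\mathcal K_\Delta)\longrightarrow\min_{0\le t<1}\big[\beta(1-t)-(1-y)\log(1-t^2)\big].
$$
The limit is continuous and nonincreasing in $y$. It is positive at $y=0$ and tends to zero as $y\to1$, so it meets $y\log r$ exactly once. By monotonicity of the capacity, $H=n^{\chi+o(1)}$, and Theorem 1 applies. $\square$

### D.4 Proof of Corollary 2

Under WavePrune we have $\rho=0$ and $H=1$, so Theorem 1(a) gives the first claim.

Under RoPE, let $N=\lfloor n/2\rfloor$ and $\Gamma=9\log(4n)$. Take $\bar k_c=\sqrt\Gamma$ and $\bar q_c=\sqrt\Gamma e^{-\mathrm if_cN}$, so that $B=m\Gamma=O(\log^2n)$. The logit at lag $\Delta$ is $\Gamma\sum_c\cos(f_c(\Delta-N))$.

If $1\le|\Delta-N|\le N$, some channel has $f_c|\Delta-N|\in[1/2,1]$, because $r\le2$ and $N\le r^{m-1}$. The logit at such a lag is at least $\Gamma(1-\cos\frac12)\ge\log(4n)$ below the logit at lag $N$. For each $j\le N$, the query at time $j+N$ therefore puts weight at least $4/5$ on token $j$. The index argument gives $\mathsf M\ge N/13$. $\square$
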